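# One Chi-Square Estimate Is Enough: The Risk of PCA-Regression in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

PCA followed by linear regression avoids the interpolation peak of least squares. For isotropic Gaussian data, the main theorem of *No Double Descent in PCA* makes this precise through almost sure limits for the risk and the parameter norm. Existing derivations import limit theorems from random matrix theory. We give a proof that imports none, and whose only probabilistic estimate is a law of large numbers for chi-square variables. For a constant number of components, as in the original statement, the bias and the variance take one paragraph each. We also cover any growing number of components, up to full rank. There, the estimate for the bias is used a second time to locate the eigenvalues that determine the variance.

## 1 Introduction

Linear models are a standard testing ground for generalization in high dimensions. The best known example is double descent (Belkin et al., 2019): the risk of least squares diverges when the number of features $m$ approaches the number of samples $n$ (Hastie et al., 2022). Regressing on only $\hat d$ principal components can remove this peak.

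Theorem 1 of Anonymous (n.d.), which we call the *source paper*, quantifies the effect for isotropic features. Its proof treats the bias by rotational invariance and the variance by the Marčenko–Pastur theorem. We show that rotational invariance and the concentration of a chi-square variable suffice for both. The contributions are as follows:

- For **constant $\hat d$**, we prove the theorem without any limit theorem for the spectrum. The bias is a ratio of two chi-square variables, and the variance is controlled by one fixed block of the sample covariance.
- For **arbitrary $\hat d$**, we prove the same formulas by **reusing the bias estimate**. The bias measures the weight that the signal puts on the leading eigenvectors. This weight counts eigenvalues, and it can be read from one corner of a bidiagonal matrix.
- The proof is **complete**. It includes almost sure convergence of the bias and control of the smallest retained eigenvalue, two steps that the original argument omits.

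## 2 Related work

**Overparameterization** Hastie et al. (2022) compute the limiting risk of direct regression, which is the case $\hat d=m$. The use of rotational invariance for the isotropic bias comes from their work and is also the starting point of the source paper. We use it to identify the distribution of the bias for every $\hat d$.

**PCA-regression model** Xu & Hsu (2019) analyse regression on population eigenvectors, and Gedon et al. (2024) treat spiked covariances. The closest rigorous result is by Green & Romanov (2024). They obtain almost sure risk limits for general covariances and non-Gaussian designs, including the risk formula below when $\hat d/m$ converges. Their analysis builds on the generalized Marčenko–Pastur law, resolvent limits and results on extreme eigenvalues. We cover only the isotropic Gaussian setting and need none of these inputs.

**Bidiagonal models** The spectral facts needed for growing $\hat d$ are classical (Marčenko & Pastur, 1967; Silverstein, 1985), and our derivation of them uses known ideas. The bidiagonal form of a Gaussian matrix and its application to the smallest eigenvalue are due to Silverstein (1985); see also Dumitriu & Edelman (2002). Duy (2016) reads the Marčenko–Pastur law from the corner of this matrix. He passes to eigenvalue counts through a comparison by Nagel (2014), of which our Lemma 3 is a version. Our observation is that this comparison is exactly the bias statement of PCA-regression, so it comes at no additional cost.

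## 3 Problem formulation

**Data generator** We observe $n$ independent samples
$$
y_i=\beta^\top x_i+\epsilon_i,\qquad x_i\sim\mathcal N(0,I_m),\qquad \epsilon_i\sim\mathcal N(0,\sigma^2),
$$
with noise independent of the features. The matrix $X\in\mathbb R^{n\times m}$ has rows $x_i^\top$. Limits are taken as $n\to\infty$ with $m/n\to\gamma\in(0,\infty)$. The vectors $\beta$ are deterministic with bounded norm, and the data for different $n$ may be dependent in any way. Rotating the feature space changes neither the law of $X$ nor the quantities studied below, so we take $\beta=\|\beta\|e_1$.

**Model** Let $\hat C=X^\top X/n$ have eigenvalues $s_1\ge\dots\ge s_m$ and orthonormal eigenvectors $v_1,\dots,v_m$. The encoder $\hat V$ has the first $\min(\hat d,m)$ eigenvectors as columns. The regression parameter and its risk on a fresh sample are
$$
\hat\theta=(X\hat V)^+y,\qquad R(\hat\theta)=\mathbb E_{(x_0,y_0)}\big[(y_0-\hat\theta^\top\hat V^\top x_0)^2\big].
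$$
We write
$$
r=\min(m,n),\qquad k=\min(\hat d,m,n).
$$
Almost surely exactly $r$ eigenvalues are positive, and these are distinct. Indeed, the determinant and the discriminant of the $r\times r$ Gram matrix are nonzero polynomials in $X$.

**Limiting distribution** Put $s_\pm=(1\pm\sqrt\gamma)^2$ and $\rho=\min(1,1/\gamma)$. The Marčenko–Pastur distribution $F_\gamma$ is the probability measure with mass $1-\rho$ at zero and density
$$
\frac{\sqrt{(s_+-s)(s-s_-)}}{2\pi\gamma s}\qquad\text{on }(s_-,s_+). \tag{1}
$$
For $u\in[0,\rho]$, let $q(u)$ be the unique point of $[s_-,s_+]$ with $F_\gamma((q(u),\infty))=u$. The cut-off is
$$
\bar s=q\big(\min(\hat d/m,\rho)\big).
$$
For $\hat d/m\le\rho$, it solves $\hat d/m=\int_{\bar s}^\infty dF_\gamma$, as in the source paper. For larger $\hat d$, it retains the whole positive spectrum.

## 4 Analyzing the supervised case

### 4.1 Theoretical analysis

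**Bias-variance decomposition** The risk and the parameter norm depend on $X$ through two partial sums,
$$
w_j=\sum_{i\le j}(v_i^\top e_1)^2,\qquad t_j=\frac1n\sum_{i\le j}\frac1{s_i},\qquad 0\le j\le r.
$$

**Lemma 1.** *Almost surely,*
$$
\mathbb E_\epsilon\big[R(\hat\theta)\big]=\sigma^2t_k+\sigma^2+\|\beta\|^2(1-w_k),\qquad
\mathbb E_\epsilon\big[\|\hat\theta\|^2\big]=\sigma^2t_k+\|\beta\|^2w_k .
$$

The proof is in Appendix A.2. Thus $w_k$ determines both bias terms and $t_k$ determines both variance terms.

**Asymptotics for isotropic features** The limiting expressions depend on $n$, so we state convergence with an error term.

**Theorem 1.** *With probability one, the following holds for every sequence of positive integers $\hat d=\hat d_n$. If $\gamma\ne1$ or $\limsup\hat d/m<1$, and in particular if $\hat d$ is constant, then*
$$
\mathbb E_\epsilon\big[R(\hat\theta)\big]=\sigma^2\frac mn\int_{\bar s}^\infty\frac{dF_\gamma(s)}s+\sigma^2+\|\beta\|^2\Big(1-\frac km\Big)+o(1), \tag{2}
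$$
$$
\mathbb E_\epsilon\big[\|\hat\theta\|^2\big]=\sigma^2\frac mn\int_{\bar s}^\infty\frac{dF_\gamma(s)}s+\|\beta\|^2\,\frac km+o(1). \tag{3}
$$
*If $\gamma=1$, $k/m\to1$ and $\sigma>0$, then both left-hand sides and the integral tend to infinity.*

For large $n$, we have $k=\min(\hat d,m)$ when $\gamma<1$ and $k=\min(\hat d,n)$ when $\gamma>1$. Hence (2) and (3) are equations (11) and (12) of the source paper, which states them for constant $\hat d$. That case is proved in Appendix A.3.

For constant $\hat d$, the integral and $k/m$ both vanish in the limit. The source paper also applies its formulas to large $\hat d$, including $\hat d=m$, where these terms persist. Appendix A.4 proves them for all such choices.

### 4.2 Comparison of proofs

| Step | Source paper | This proof |
|---|---|---|
| Decomposition | Block SVD and trace identities, separately for risk and norm | One scalar formula per coordinate |
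| Bias | Rotation and averaging, which identifies the mean | Ratio of chi-square variables, almost sure and uniform in $\hat d$ |
| Variance, constant $\hat d$ | Marčenko–Pastur theorem, cited | One fixed block of $\hat C$ |
| Variance, growing $\hat d$ | Same citation; the moving cut-off and the pole of $1/s$ are not controlled | Bias estimate and bidiagonal form, then bounded convergence |

The outside results we use are Markov's inequality, the Borel–Cantelli lemma, the Courant–Fischer principle, Weierstrass approximation, and the basic convergence theorems for integrals and measures.

## 5 Conclusion

**Limitations** The proof relies on Gaussian isotropic features, which is the setting of the original theorem. It does not replace the general theory of Green & Romanov (2024). The source paper's concentration bound for pre-training is a separate result and is not considered here.

**Supervised case** With a constant number of components, the absence of the interpolation peak follows from a fixed block of the sample covariance converging to the identity. With more components, the even spread of the signal over the eigenvectors gives the bias and also locates the eigenvalues in the variance. The peak returns only when $\gamma=1$ and the retained fraction of components approaches one.

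## References

Anonymous. No double descent in PCA: Training and pre-training in high dimensions. Manuscript under double-blind review, n.d.

Mikhail Belkin, Daniel Hsu, Siyuan Ma, and Soumik Mandal. Reconciling modern machine-learning practice and the classical bias–variance trade-off. *Proceedings of the National Academy of Sciences*, 116(32):15849–15854, 2019.

Ioana Dumitriu and Alan Edelman. Matrix models for beta ensembles. *Journal of Mathematical Physics*, 43(11):5830–5847, 2002.

Trinh Khanh Duy. On spectral measures of random Jacobi matrices. *arXiv:1601.01146*, 2016.

Daniel Gedon, Antônio H. Ribeiro, and Thomas B. Schön. No double descent in principal component regression: A high-dimensional analysis. In *International Conference on Machine Learning*, PMLR 235:15271–15293, 2024.

Alden Green and Elad Romanov. The high-dimensional asymptotics of principal component regression. *arXiv:2405.11676*, 2024.

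Trevor Hastie, Andrea Montanari, Saharon Rosset, and Ryan J. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics*, 50(2):949–986, 2022.

V. A. Marčenko and L. A. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mathematics of the USSR-Sbornik*, 1(4):457–483, 1967.

Jan Nagel. Nonstandard limit theorems and large deviations for the Jacobi beta ensemble. *Random Matrices: Theory and Applications*, 3(3), 2014.

Jack W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *The Annals of Probability*, 13(4):1364–1368, 1985.

Ji Xu and Daniel Hsu. On the number of variables to use in principal component regression. *Advances in Neural Information Processing Systems*, 32, 2019.

# Appendix

## A Proofs for the supervised case

We give the chi-square estimate in A.1 and the decomposition in A.2. The theorem as stated in the source paper is proved in A.3, and the extension to arbitrary $\hat d$ in A.4.

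### A.1 General

**Lemma 2.** *For each $n$, consider $O(n)$ chi-square variables, each with $O(n)$ degrees of freedom and with arbitrary dependence. Almost surely, their largest deviation from their means is $o(n)$.*

*Proof.* If $Y\sim\chi^2_j$, then $Y-j$ is a sum of $j$ i.i.d. centred variables with all moments finite. A term in the expansion of $\mathbb E(Y-j)^6$ vanishes unless each of its indices occurs at least twice. Hence $\mathbb E(Y-j)^6=O(j^3)$. By Markov's inequality and a union bound, some deviation exceeds $\delta n$ with probability $O(n\cdot n^3/(\delta n)^6)=O(n^{-2})$. Apply the Borel–Cantelli lemma for each rational $\delta>0$. ∎

### A.2 Linear regression, parameter norm and risk

*Proof of Lemma 1.* The columns $Xv_i$ of $X\hat V$ are orthogonal, with squared norms $ns_i$. Any column beyond the first $k$ is zero and receives coefficient zero. For $i\le k$,
$$
\hat\theta_i=\frac{(Xv_i)^\top y}{ns_i}=v_i^\top\beta+\eta_i,\qquad \eta_i=\frac{(Xv_i)^\top\epsilon}{ns_i}.
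$$
Given $X$, the variable $\eta_i$ has mean zero and variance $\sigma^2/(ns_i)$. Summing $\mathbb E_\epsilon\hat\theta_i^2$ gives the parameter norm. By isotropy,
$$
R(\hat\theta)=\sigma^2+\|\beta-\hat V\hat\theta\|^2=\sigma^2+\sum_{i\le k}\eta_i^2+\sum_{i>k}(v_i^\top\beta)^2 ,
$$
and taking $\mathbb E_\epsilon$ gives the risk. ∎

### A.3 Limits for a constant number of components

**First term: limiting bias** We treat all numbers of components at once.

**Lemma 3.** *Almost surely, $\max_{0\le j\le r}|w_j-j/m|\to0$.*

*Proof.* Let $\Phi_j$ project onto the span of $v_1,\dots,v_j$. For orthogonal $O$, replacing $X$ by $XO$ preserves its law and turns $\Phi_j$ into $O^\top\Phi_jO$. So for a fixed vector $z$, the law of $\|\Phi_jz\|$ depends only on $\|z\|$. Take $g\sim\mathcal N(0,I_m)$ independent of $X$. Conditioning first on $g$ and then on $X$ gives
$$
\|g\|^2w_j=\big\|\Phi_j(\|g\|e_1)\big\|^2\overset{d}{=}\|\Phi_jg\|^2\sim\chi^2_j .
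$$
By Lemma 2, $\|g\|^2w_j=j+o(n)$ uniformly in $j$, and $\|g\|^2=m+o(n)$. Dividing proves the claim. ∎

By Lemmas 1 and 3, both (2) and (3) reduce to
$$
t_k-\frac mn\int_{\bar s}^\infty\frac{dF_\gamma(s)}s\to0. \tag{4}
$$

**Second term: limiting variance** Let $\hat d$ be constant, so that $k=\hat d$ for large $n$. For a fixed nonzero vector $z$, padded with zeros, $\|Xz\|^2/\|z\|^2\sim\chi_n^2$. Lemma 2 gives $z^\top\hat Cz\to\|z\|^2$ almost surely. Using the countably many vectors $e_i$ and $e_i+e_j$, we see that the leading $k\times k$ block of $\hat C$ tends to $I_k$. By Courant–Fischer, $s_k$ is at least the smallest eigenvalue of this block, so $\liminf s_k\ge1$. Since also $\bar s\to s_+$,
$$
0\le t_k\le\frac{k}{ns_k}\to0,\qquad 0\le\frac mn\int_{\bar s}^\infty\frac{dF_\gamma(s)}s\le\frac{k}{n\bar s}\to0 .
$$
This proves (4), and with it Theorem 1 of the source paper. ∎

### A.4 Limits for an arbitrary number of components

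The bias is already covered by Lemma 3. For the variance we need the locations of the eigenvalues.

**Lemma 4.** *Almost surely, $\liminf s_r\ge s_-$, and $s_{\lceil um\rceil}\to q(u)$ for every $u\in(0,\rho)$.*

*Proof.* **Step 1: bidiagonal form.** Apply an orthogonal map to the rows of $X$ that turns its first column into a nonnegative multiple of $e_1$. The map depends only on that column, so the other columns remain independent standard Gaussian vectors. Next, apply an orthogonal map to columns $2,\dots,m$ that turns their first row into a nonnegative multiple of $(1,0,\dots,0)$. For the same reason, the lower right $(n-1)\times(m-1)$ block remains standard Gaussian. Repeat on this block.

The first column is never mixed with the others. We therefore obtain orthogonal $P,Q$ with $Qe_1=e_1$ such that $B=PXQ/\sqrt n$ is upper bidiagonal. Its entries $a_i=B_{ii}\ge0$ and $b_i=B_{i,i+1}\ge0$ satisfy
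$$
na_i^2\sim\chi^2_{n-i+1},\qquad nb_i^2\sim\chi^2_{m-i},\qquad 1\le i\le r,
$$
where we set $b_0=b_m=0$. By Lemma 2, almost surely and uniformly in $1\le i\le r$,
$$
a_i^2=\frac{n-i+1}n+o(1),\qquad b_i^2=\frac{m-i}n+o(1). \tag{5}
$$

**Step 2: extreme eigenvalues.** Split $B=B_0+B_1$ into its diagonal and superdiagonal parts. Uniformly over unit vectors $z$, (5) gives
$$
\|B_0z\|+\|B_1z\|\le1+\sqrt\gamma+o(1). \tag{6}
$$
In particular, $s_1$ is bounded. If $\gamma<1$, then $r=m$ for large $n$, and
$$
\|B_0z\|^2-\|B_1z\|^2=\sum_{i=1}^m(a_i^2-b_{i-1}^2)z_i^2\ge1-\gamma-o(1).
$$
Dividing by (6) yields $\|Bz\|\ge\|B_0z\|-\|B_1z\|\ge1-\sqrt\gamma-o(1)$, so $\liminf s_r\ge s_-$.

If $\gamma>1$, the same argument applied to $X^\top$ gives $\liminf s_r\ge\gamma(1-\gamma^{-1/2})^2=s_-$. If $\gamma=1$, then $s_-=0$ and the bound is trivial.

**Step 3: the corner.** The probability measure $\mu_n=\sum_{i=1}^m(v_i^\top e_1)^2\delta_{s_i}$ has $\ell$th moment
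$$
e_1^\top\hat C^\ell e_1=e_1^\top(B^\top B)^\ell e_1 .
$$
Once $r>\ell$, this is a fixed polynomial in $a_1,b_1,\dots,a_\ell,b_\ell$. By (5), $a_i\to1$ and $b_i\to\sqrt\gamma$ for each fixed $i\ge1$. The moment therefore tends to $e_1^\top(A^\top A)^\ell e_1$, where $A=I+\sqrt\gamma\,S$. Here $S$ is the shift on square-summable sequences, with $Se_1=0$ and $Se_{j+1}=e_j$.

We have
$$
Ae_1=e_1,\qquad AA^\top=(1+\gamma)I+\sqrt\gamma\,(S+S^\top).
$$
The standard isometry $e_j\mapsto\sqrt{2/\pi}\,\sin j\varphi$ into $L^2(0,\pi)$ turns $S+S^\top$ into multiplication by $2\cos\varphi$, since $\sin(j-1)\varphi+\sin(j+1)\varphi=2\cos\varphi\sin j\varphi$. For $\ell\ge1$, it follows that
$$
\begin{aligned}
e_1^\top(A^\top A)^\ell e_1&=e_1^\top(AA^\top)^{\ell-1}e_1\\
&=\frac2\pi\int_0^\pi\big(1+\gamma+2\sqrt\gamma\cos\varphi\big)^{\ell-1}\sin^2\varphi\,d\varphi
=\int s^\ell\,dF_\gamma(s).
\end{aligned}
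$$
The last equality is the substitution $s=1+\gamma+2\sqrt\gamma\cos\varphi$ in (1), under which $(s_+-s)(s-s_-)=4\gamma\sin^2\varphi$. The supports of the $\mu_n$ are uniformly bounded by Step 2. Weierstrass approximation now gives $\mu_n\to F_\gamma$ weakly.

**Step 4: the bias counts eigenvalues.** For $s>0$, let $N(s)\le r$ be the number of eigenvalues greater than $s$. By definition, $\mu_n((s,\infty))=w_{N(s)}$. Since $F_\gamma$ has no atom at $s$, Lemma 3 and Step 3 give
$$
\frac{N(s)}m=w_{N(s)}+o(1)\to F_\gamma((s,\infty)).
$$
If $u\in(0,\rho)$ and $0<s<q(u)<s'$, then $F_\gamma((s',\infty))<u<F_\gamma((s,\infty))$. For large $n$, we thus have $N(s')<\lceil um\rceil\le N(s)$, which means $s<s_{\lceil um\rceil}\le s'$. Let $s$ and $s'$ tend to $q(u)$. ∎

*Proof of Theorem 1.* Work on the event of probability one where Lemmas 1, 3 and 4 hold. It does not depend on $\hat d$.

Put $\alpha_n=\min(\hat d/m,\rho)$, so that $|\alpha_n-k/m|\le|\rho-r/m|\to0$. By compactness, it suffices to prove (4) along subsequences on which $\alpha_n$ converges to some $\alpha\in[0,\rho]$. Writing the sum as an integral, and substituting $s=q(u)$, we obtain
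$$
t_k=\frac mn\int_0^{k/m}\frac{du}{s_{\lceil um\rceil}},\qquad
\frac mn\int_{\bar s}^\infty\frac{dF_\gamma(s)}s=\frac mn\int_0^{\alpha_n}\frac{du}{q(u)} . \tag{7}
$$
By Lemma 4, the first integrand tends to $1/q(u)$ on $(0,\rho)$. The two integrands are at most $1/s_k$ and $1/\bar s$ on their respective ranges, and both bounds stay bounded as $n\to\infty$:

- If $\gamma\ne1$, then $\liminf s_k\ge s_->0$ and $\bar s\ge s_-$.
- If $\gamma=1$ and $\alpha<1$, fix $u_0\in(\alpha,1)$. For large $n$, we have $s_k\ge s_{\lceil u_0m\rceil}\to q(u_0)>0$ and $\bar s\ge q(u_0)$.

By bounded convergence, both expressions in (7) tend to the finite limit $\gamma\int_0^\alpha du/q(u)$. This proves (4), and hence (2) and (3).

Finally, suppose $\gamma=1$ and $k/m\to1$. By Fatou's lemma, both expressions in (7) have lower limit at least
$$
\int_0^1\frac{du}{q(u)}=\int_0^4\frac{\sqrt{4-s}}{2\pi s^{3/2}}\,ds=\infty .
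$$
Lemma 1 gives the last assertion of the theorem. ∎
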